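# $\ell_1$-Regularized Pseudo Least Squares based PDE Identification: An Elementary Proof of Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of selecting, from one noisy trajectory, the terms of a dictionary that make up an evolutionary partial differential equation (PDE). He, Huo, Kang, Mei and Suh stated a support recovery theorem for a method that combines local polynomial smoothing with an $\ell_1$ penalty. Their argument rests on strong approximation of empirical processes. Is such a tool needed? We prove the theorem, with the same threshold and the same probability, from Taylor's formula, the Cauchy–Schwarz inequality and elementary tail bounds. The idea is to bound only the correlations between the residual and the features, and never the largest entry of the residual. For dictionaries of order at most three, the proof also removes one hypothesis and a logarithm. For higher orders, that hypothesis confines the theorem to a degenerate case, and we find the spatial resolution at which it can be dropped.

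## 1 Introduction

In PDE identification, one observes a noisy solution of an unknown equation and looks for the few differential terms that explain its time derivative. A common method has two stages. Derivatives are first estimated by smoothing, and the estimated time derivative is then regressed on the estimated terms. Liang and Wu [3] studied this pseudo least squares approach for ordinary differential equations (ODEs). Schaeffer [4] and Kang, Liao and Liu [5] used an $\ell_1$ penalty to select the terms of a PDE.

On the theoretical side, He, Huo, Kang, Mei and Suh [1, Theorem 3.1] stated that the $\ell_1$-regularized pseudo least squares ($\ell_1$-PsL) estimator is unique and selects no false term. They use the primal-dual witness construction [6] to reduce the claim to a uniform bound on the residual. They approach that bound through equivalent kernels, the Rosenblatt transformation, Tusnády's strong approximation [7], and the Brownian bridge estimates of Mack and Silverman [8]. The later version [2] also relies on primal-dual witnesses and strong approximation. A spline analogue is given in [9]. We know of no simpler treatment.

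Our contribution is a short proof that uses none of these tools. Let $h$ be the bandwidth, and suppose that the noise in the estimated features has size $h$ on average over the grid. Then every error term in a feature–residual correlation is $O(h^2)$ by Cauchy–Schwarz, except one that is linear in the noise. That term is a single Gaussian variable, and it is small because it averages independent time slices.

The ingredients have precedents. Deterministic recovery criteria like Lemma A.1 are due to Fuchs [10], Tropp [11] and Wainwright [6], and our comparison of objective values is in the spirit of [11]. The bias and variance bounds of Lemma A.2 are classical [12, Section 1.6]. Splitting the error into an averaged linear term and a quadratic remainder is familiar from two-step estimation for ODEs [13, 14]. The effect of noisy covariates on Lasso selection, which drives our counterexample, is studied in [15]. We prove what we need from these sources directly.

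Two points about the statement require care. First, [1] leaves the smoothness of the solution and the regularity of the sample points implicit, and we make them explicit. Second, one assumption of [1] is an almost sure eigenvalue bound, which can hold only for the equation $u_t=\text{const}$. We do not use it for dictionaries of order at most three, a range that contains the transport, heat, Burgers and Korteweg–de Vries equations. For higher orders we prove the theorem as stated, using that assumption. We also show that at order four it becomes false if the eigenvalue bound holds only with probability tending to one. A finer spatial grid restores the conclusion at every order.

Section 2 describes the method, and Section 3 states the results. Section 4 examines the hypotheses, and Section 5 concludes. The main proof is in Appendix A, and the counterexample is verified in Appendix B.

## 2 The Method for PDE Identification

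Let $\Omega=(0,X_{\max})\times(0,T_{\max})$, and let $P=P_{\max}\ge1$ be the highest order of derivative in the dictionary. For $u:\Omega\to\mathbb R$, put $v_{-1}=1$ and $v_p=\partial_x^pu$ for $0\le p\le P$. The *features* are the $K=(P+2)(P+3)/2$ products

$$F_j=v_pv_q,\qquad j=(p,q),\quad -1\le p\le q\le P .$$

We assume that

$$u_t=\sum_j\beta_j^*F_j\quad\text{in }\Omega, \tag{1}$$

where $\beta^*\in\mathbb R^K$ has nonempty support $\mathcal S=\mathcal S(\beta^*)$. The data are

$$U_i^n=u(X_i,t_n)+\nu_i^n,\qquad \nu_i^n\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad 0\le i<M,\quad 0\le n<N,$$

with $\sigma>0$ and $N\ge 2$.

We identify functions on the grid with vectors in $\mathbb R^{NM}$, and use the averaged inner product and norms

$$\langle f,g\rangle=\frac1{NM}\sum_{i,n}f(X_i,t_n)\,g(X_i,t_n),\qquad |f|_r=\Big(\frac1{NM}\sum_{i,n}|f(X_i,t_n)|^r\Big)^{1/r}.$$

Thus $|f|_2\le|f|_4$ and $|fg|_2\le|f|_4|g|_4$. A *time slice* consists of the entries with fixed $n$, and a *space slice* of those with fixed $i$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

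### 2.1 $\ell_1$-regularized Pseudo Least Squares Model

Let $\widehat u_t$ and $\widehat v_p$ be the estimators of Section 2.2, with $\widehat v_{-1}=1$. Let $\widehat{\mathbf F}$ be the matrix with columns $\widehat F_j=\widehat v_p\widehat v_q$, and let $\mathbf F$ be the matrix with columns $F_j$. The $\ell_1$-PsL estimator $\widehat\beta^\lambda$ minimizes

$$J(\beta)=\tfrac12\,|\widehat u_t-\widehat{\mathbf F}\beta|_2^2+\lambda\|\beta\|_1 . \tag{2}$$

The residual of the true equation and its largest correlation with a feature are

$$\tau=\widehat u_t-\widehat{\mathbf F}\beta^*,\qquad \Gamma=\max_j|\langle\widehat F_j,\tau\rangle| .$$

### 2.2 Local Polynomial Estimators for Derivatives

Let $\mathcal K(z)=\frac34(1-z^2)_+$. Given a grid point $(x,t_n)$ and a bandwidth $w$, put $z_i=(X_i-x)/w$. Let $\varphi$ minimize

$$\sum_i\mathcal K(z_i)\big(U_i^n-\varphi(z_i)\big)^2$$

over polynomials of degree at most $p+3$, and set $\widehat v_p(x,t_n)=w^{-p}\varphi^{(p)}(0)$. The estimator $\widehat u_t$ is defined in the same way in the time direction, with $p=1$ and bandwidth $h$.

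These are the estimators of [1]. Our proofs work for any fixed degree that is at least $p+1$. If a fit is not unique, we take the one whose coefficient vector has least Euclidean norm, so the estimators are always linear in the data.

Throughout, for a fixed exponent $a\ge7$, we take

$$w=h=N^{-1/7},\qquad M=\lceil N^{a/7}\rceil . \tag{3}$$

In particular $M\ge N$. The choice in [1], namely $M=N^{(6+P)/7}$ and $w=M^{-1/(6+P)}$, is the case $a=P+6$.

## 3 Recovery Theory for $\ell_1$-PsL based PDE Identification

The proof has two steps. First, if $2\Gamma<\lambda\mu$, where $\mu$ is the incoherence parameter below, then projecting any fit that uses false features onto the true features lowers the objective (2). Second, $\Gamma=O(h^2)$ outside an event whose probability is at most a constant times

$$\varepsilon_N:=NM\exp(-N^{1/3}/2).$$

We list the assumptions in Section 3.1 and state the theorems in Section 3.2.

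### 3.1 Model Assumptions

The following two regularity conditions are in force throughout.

**Smoothness.** The derivatives $\partial_x^pu$ for $0\le p\le P+2$, and $\partial_t^ku$ for $k\le3$, exist and are bounded on $\Omega$.

**Regular sampling.** There is a constant $\kappa$ such that, for all large $N$, every interval $I\subset(0,X_{\max})$ of length $|I|\ge h^2$ contains between $M|I|/\kappa$ and $\kappa M|I|$ of the points $X_i$. The same holds for the points $t_n$ in $(0,T_{\max})$, with $N$ in place of $M$.

The first condition is the smoothness behind the $O(h^2)$ bias bounds in [1]; see Lemma A.2 there. The second takes the place of the design density in the results that [1] cites. It holds for uniform and quasi-uniform grids. Random sample points are covered by Remark A.1.

The three assumptions stated in [1] are as follows.

**Invertibility condition.**

$$\widehat{\mathbf F}_{\mathcal S}^T\widehat{\mathbf F}_{\mathcal S}\ \text{ is almost surely invertible.} \tag{A1}$$

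**Mutual incoherence condition.** Put $\mathbf Q=\widehat{\mathbf F}_{\mathcal S^c}^T\widehat{\mathbf F}_{\mathcal S}(\widehat{\mathbf F}_{\mathcal S}^T\widehat{\mathbf F}_{\mathcal S})^{-1}$. There are $\mu\in(0,1]$ and $P_\mu\in[0,1]$ with

$$\mathbb P\big[\|\mathbf Q\|_\infty\le1-\mu\big]\ge P_\mu . \tag{A2}$$

**Minimal eigenvalue condition.** For a constant $C_{\min}>0$,

$$\Lambda_{\min}\Big(\tfrac1{NM}\widehat{\mathbf F}_{\mathcal S}^T\widehat{\mathbf F}_{\mathcal S}\Big)\ge C_{\min}\quad\text{almost surely.} \tag{A3}$$

Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on $u,\beta^*,\sigma,P,\Omega,\kappa$ and $a$, but not on $N$, $M$, $\mu$ or $\lambda$.

### 3.2 The Main Result: Uniqueness and Support Recovery

**Theorem 3.1** (Theorem 3.1 of [1]). *Assume (A1)–(A3), and take $a=P+6$ in (3). There is a constant $C'>0$, independent of $N$, $M$ and $\mu$, with the following property. If*

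$$\lambda\ge\frac{C'}{\mu}\sqrt{\frac{K(6+P)\ln N}{7N^{4/7}}}, \tag{4}$$

*then, with probability greater than $P_\mu-P'$, where*

$$P'=(8K+2)\,K\,N^{(13+P)/7}\exp\Big(-\frac{(N^{1/7}-\|u\|_{L^\infty(\Omega)})^2}{2\sigma^2}\Big), \tag{5}$$

*the minimizer of (2) is unique and $\mathcal S(\widehat\beta^\lambda)\subseteq\mathcal S(\beta^*)$. For $P\le3$, assumption (A3) can be omitted.*

*Proof.* See Appendix A. □

The argument first yields the following result, which holds for every $P$ and does not use (A3).

**Theorem 3.2.** *Assume (A1) and (A2), and take $a\ge\max\{7,\,2P+3\}$ in (3). There is a constant $C_0$ such that, for all large $N$, the following holds with probability at least $P_\mu-C_0\varepsilon_N$. For every $\lambda\ge C_0N^{-2/7}/\mu$, the minimizer of (2) is unique and $\mathcal S(\widehat\beta^\lambda)\subseteq\mathcal S(\beta^*)$.*

*Proof.* See Appendix A. □

We have $P+6\ge2P+3$ exactly when $P\le3$. In that range, Theorem 3.2 removes the factor $\sqrt{\ln N}$ from (4). It also improves the order of the exponent in (5) from $N^{2/7}$ to $N^{1/3}$.

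### 3.3 $\ell_\infty$ Error Bound and Signed Support Recovery

The conditions may instead be placed on the noiseless matrix $\mathbf F$, as is done in [2]. The same proof then gives a counterpart of [2, Theorem 4.1] for the bandwidths (3).

**Corollary 3.1.** *Take $a$ and $C_0$ as in Theorem 3.2. Suppose that $\mathbf F$ satisfies the matrix inequalities in (A2) and (A3), with $\mu$ and $C_{\min}$ independent of $N$. For large $N$ and $\lambda\ge2C_0N^{-2/7}/\mu$, with probability at least $1-C_0\varepsilon_N$, the minimizer of (2) is unique, is supported in $\mathcal S$, and satisfies*

$$\|\widehat\beta^\lambda-\beta^*\|_\infty\le4\sqrt{|\mathcal S|}\,\lambda/C_{\min}.$$

*Its signs are therefore correct if $\min_{j\in\mathcal S}|\beta_j^*|$ exceeds this bound.*

*Proof.* On the event of Proposition A.1, the averaged Gram matrices of $\widehat{\mathbf F}$ and $\mathbf F$ are bounded and differ by $O(h)$. For large $N$, the matrix $\widehat{\mathbf F}$ thus satisfies the two inequalities with $\mu/2$ and $C_{\min}/2$. On the same event $2\Gamma<C_0h^2\le\lambda\mu/2$, so Lemma A.1 applies.

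Minimality in each coordinate gives $|\langle\widehat F_j,\widehat u_t-\widehat{\mathbf F}\widehat\beta^\lambda\rangle|\le\lambda$. Since $\Gamma\le\lambda$, we obtain $|\langle\widehat F_j,\widehat{\mathbf F}(\widehat\beta^\lambda-\beta^*)\rangle|\le2\lambda$ for $j\in\mathcal S$. The eigenvalue bound now gives the claimed estimate, even in the Euclidean norm. □

## 4 Recoverability Conditions and Their Limits

This section explains why the orders $P\le3$ and $P\ge4$ behave differently, and why we avoid uniform bounds on $\tau$.

### 4.1 Minimal Eigenvalue Condition (A3)

**Proposition 4.1.** *If (A3) holds, then $\mathcal S$ consists of the constant feature alone.*

*Proof.* Every other column $\widehat F_j$ is a continuous function of the data that vanishes at $U=0$. The data have a positive density on $\mathbb R^{NM}$, so $|\widehat F_j|_2^2<C_{\min}$ with positive probability. If $j\in\mathcal S$, then $|\widehat F_j|_2^2$ is a diagonal entry of the matrix in (A3), and is at least its smallest eigenvalue. This contradicts (A3). □

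### 4.2 Spatial Resolution

It is natural to ask for the inequality in (A3) only with probability tending to one. The exponent $2P+3$ in Theorem 3.2 then cannot be lowered.

**Proposition 4.2.** *Let $P\ge3$ and $2P+1<a<2P+3$. On $\Omega=(0,\pi)\times(0,1)$, take $X_i=\pi(i+\frac12)/M$, $t_n=(n+\frac12)/N$, and*

$$u=2^{-P}e^{-t}\sin2x\quad(P\text{ even}),\qquad u=2^{-P}\sin(2x+t)\quad(P\text{ odd}).$$

*Then $u_t=\theta^*\partial_x^Pu$ with $|\theta^*|=2^{-P}$. For this equation (A1) holds for large $N$. The matrix inequalities in (A2) and (A3) hold with $\mu=1/4$ and $C_{\min}=1/5$, with probability tending to one. Nevertheless, if $0<\lambda=O(N^{-2/7}\sqrt{\ln N})$, the probability that some minimizer of (2) is supported in $\mathcal S$ tends to zero.*

*Proof.* See Appendix B. □

The case $P=4$, $a=10$ is the sampling of Theorem 3.1. Hence the last sentence of that theorem does not extend to $P=4$.

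### 4.3 Uniform Bounds on the Residual

Theorem A.1 of [1] asserts that $\|\tau\|_\infty\le Ch^2\sqrt{\ln N}$ outside an event of probability at most $P'$. This intermediate claim is too strong. For $u=t$, Lemma A.2 below shows that each entry of $\tau$ is Gaussian with variance at least $ch^4$. A single entry therefore exceeds the bound with probability at least a fixed negative power of $N$, which is much larger than $P'$. Working with averages is what allows us to reach (5).

## 5 Conclusion

Support recovery for $\ell_1$-PsL is controlled by $K$ scalar correlations. Bounding them directly gives an elementary proof of the recovery theorem of [1]. The proof also identifies the requirement on the spatial grid: the variance of the highest estimated derivative should be $O(h^2)$, the order of the penalty. The grid of [1] meets this requirement up to order three, and $M\ge N^{(2P+3)/7}$ meets it at every order.

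## A Proof of Theorems 3.1 and 3.2

We begin with a deterministic reduction to a bound on $\Gamma$.

**Lemma A.1.** *Suppose that $\widehat{\mathbf F}_{\mathcal S}$ has independent columns, $\|\mathbf Q\|_\infty\le1-\mu$, and $2\Gamma<\lambda\mu$. Then (2) has a unique minimizer, and it is supported in $\mathcal S$.*

*Proof.* Given $\beta$, define $\beta'$ by $\beta'_{\mathcal S}=\beta_{\mathcal S}+\mathbf Q^T\beta_{\mathcal S^c}$ and $\beta'_{\mathcal S^c}=0$. Since $\|\mathbf Q^T\beta_{\mathcal S^c}\|_1\le(1-\mu)\|\beta_{\mathcal S^c}\|_1$, we have

$$\|\beta\|_1-\|\beta'\|_1\ge\mu\|\beta_{\mathcal S^c}\|_1,\qquad\|\beta-\beta'\|_1\le2\|\beta_{\mathcal S^c}\|_1 .$$

By the definition of $\mathbf Q$, the vector $r=\widehat{\mathbf F}(\beta-\beta')$ is orthogonal to the columns of $\widehat{\mathbf F}_{\mathcal S}$. Hence $\langle\widehat u_t-\widehat{\mathbf F}\beta',r\rangle=\langle\tau,r\rangle$, and

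$$J(\beta)-J(\beta')=\tfrac12|r|_2^2-\langle\tau,r\rangle+\lambda\big(\|\beta\|_1-\|\beta'\|_1\big)\ge(\lambda\mu-2\Gamma)\,\|\beta_{\mathcal S^c}\|_1 .$$

The function $J$ is continuous and coercive, so it has a minimizer. By the last inequality, every minimizer is supported in $\mathcal S$. On such vectors $J$ is strictly convex, which gives uniqueness. □

### A.1 Bias and Variance of the Estimators

**Lemma A.2.** *For large $N$, we can write*

$$\widehat v_p=v_p+b_p+\xi_p\quad(0\le p\le P),\qquad\widehat u_t=u_t+b+\zeta,$$

*where $b_p,b$ are deterministic and $\xi_p,\zeta$ are linear in the noise. At every grid point, including those near the boundary,*

$$|b_p|,\,|b|\le Ch^2,\qquad\frac c{Mh^{2p+1}}\le\operatorname{Var}\xi_p\le\frac C{Mh^{2p+1}},\qquad ch^4\le\operatorname{Var}\zeta\le Ch^4 .$$

*Each time slice of $\xi_p$, and each space slice of $\zeta$, depends only on the noise in that slice.*

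*Proof.* Fix $(x,t_n)$, and let $z_i=(X_i-x)/h$ and $W=\{i:|z_i|<1\}$. Regular sampling gives $|W|\le2\kappa Mh$. One of the intervals $[-\frac12,0]$ and $[0,\frac12]$, call it $I$, satisfies $x+hI\subset(0,X_{\max})$.

Let $\varphi$ be a polynomial of degree at most $p+3$, and put $m=\max_I|\varphi|$. All norms on a finite-dimensional space are equivalent, so $|\varphi^{(p)}(0)|\le Cm$ and $\max_I|\varphi'|\le Cm$. By the second bound, $|\varphi|\ge m/2$ on a subinterval of $I$ of length $c$. This subinterval contains at least $cMh$ of the $z_i$, and $\mathcal K\ge\frac12$ on it. Therefore

$$\varphi^{(p)}(0)^2\le Cm^2\le\frac C{Mh}\sum_i\mathcal K(z_i)\varphi(z_i)^2 .$$

In particular, the polynomial $\varphi_y$ fitted to data $y\in\mathbb R^M$ is unique. Fitting is an orthogonal projection for the weights $\mathcal K(z_i)\le1$, so it does not increase the weighted sum of squares. The linear form $\ell(y)=h^{-p}\varphi_y^{(p)}(0)=\sum_{i\in W}\alpha_iy_i$ thus satisfies

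$$\ell(y)^2\le\frac C{Mh^{2p+1}}\sum_{i\in W}y_i^2 . \tag{6}$$

The noise term $\xi_p=\ell(\nu^n)$ has variance $\sigma^2\sum\alpha_i^2$. Taking $y=\alpha$ in (6) gives the upper bound. Taking $y_i=z_i^p$ gives $\ell(y)=p!\,h^{-p}$, so $h^{-2p}\le|W|\sum\alpha_i^2$ by Cauchy–Schwarz. This is the lower bound.

The fit reproduces the Taylor polynomial of $u(\cdot,t_n)$ of degree $p+1$ at $x$. Hence $b_p$ is the value of $\ell$ on the Taylor remainder, which is $O(h^{p+2})$ on $W$. By (6), $b_p^2\le Ch^4$.

The same argument applies in time, with $p=1$ and $N$ in place of $M$. There $1/(Nh^3)=h^4$. □

### A.2 Averaged Bound for the Noise

**Lemma A.3.** *Let $\xi$ be a grid function whose entries are centered Gaussian with variance at most $s^2$. Suppose that its time slices are independent, or that its space slices are independent. Then $\mathbb P\big[|\xi|_4>2s\big]\le3\varepsilon_N$.*

*Proof.* By scaling, take $s=1$, and put $B=N^{1/6}$. The probability that some entry exceeds $B$ in absolute value is at most $2NMe^{-B^2/2}=2\varepsilon_N$.

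Let $m\ge N$ be the number of independent slices, and let $Y_k$ be the mean of $\min\{\xi^4/B^4,1\}$ over slice $k$. Then $0\le Y_k\le1$ and $\mathbb EY_k\le3/B^4$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{Y_k}\le e^{6/B^4}$.

If no entry exceeds $B$ and $|\xi|_4>2$, then $\sum_kY_k>16m/B^4$. By Markov's inequality for $\exp(\sum_kY_k)$, this has probability at most $e^{-10m/B^4}\le e^{-10N^{1/3}}\le\varepsilon_N$. □

### A.3 Bound for the Correlations

**Proposition A.1.** *Let $a\ge\max\{7,\,2P+3\}$. For large $N$, with probability at least $1-C\varepsilon_N$,*

$$\Gamma\le Ch^2\qquad\text{and}\qquad\max_j|\widehat F_j-F_j|_2\le Ch .$$

*Proof.* By Lemma A.2, $\operatorname{Var}\xi_p\le Ch^{a-2P-1}\le Ch^2$. By Lemma A.3, outside an event of probability at most $C\varepsilon_N$,

$$|\xi_p|_4\le Ch\quad(0\le p\le P),\qquad|\zeta|_4\le Ch^2 . \tag{7}$$

Put $b_{-1}=\xi_{-1}=0$. For $j=(p,q)$, expand $\widehat F_j=F_j+L_j+R_j$, where

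$$L_j=v_p\xi_q+v_q\xi_p,\qquad R_j=v_pb_q+v_qb_p+(b_p+\xi_p)(b_q+\xi_q).$$

By the PDE (1), we have $\tau=R-L$, where

$$L=\sum_k\beta_k^*L_k,\qquad R=b+\zeta-\sum_k\beta_k^*R_k .$$

Under (7), we have $|L_j|_2,|L|_2\le Ch$ and $|R_j|_2,|R|_2\le Ch^2$. This proves the second claim, and shows that $|\widehat F_j|_2\le C$. Now write

$$\langle\widehat F_j,\tau\rangle=\langle\widehat F_j,R\rangle-\langle L_j+R_j,L\rangle-\langle F_j,L\rangle .$$

Under (7), the first two terms are $O(h^2)$ by Cauchy–Schwarz.

We bound the third term without conditioning on (7). Each entry of $F_jL$ is linear in the noise of its own time slice and has standard deviation at most $Ch$. By the triangle inequality, the same is true of the mean over each time slice. These $N$ means are independent, so $\langle F_j,L\rangle$ is a centered Gaussian variable of variance at most $Ch^2/N$. Hence, for large $N$,

$$\mathbb P\big[|\langle F_j,L\rangle|>h^2\big]\le2e^{-cNh^2}=2e^{-cN^{5/7}}\le\varepsilon_N .$$

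A union bound over the $K$ features completes the proof. □

### A.4 Final Step of the Proof

Theorem 3.2 follows by intersecting the event of Proposition A.1 with those of (A1) and (A2), and applying Lemma A.1. Any $C_0$ larger than twice the constants in Proposition A.1 will do.

For Theorem 3.1, condition (4) implies $\lambda\mu\ge C'h^2$, because $K\ge6$ and $N\ge2$. By Lemma A.1, it is enough to choose $C'$ so that

$$\mathbb P\big[2\Gamma\ge C'h^2\big]<P' . \tag{8}$$

For any single $N$, this holds once $C'$ is large, since $\Gamma$ is finite and $P'>0$. We may therefore disregard finitely many $N$. Moreover $\varepsilon_N=o(P')$, because the exponent in (5) is $O(N^{2/7})$ and $2/7<1/3$.

If $P\le3$, then $a=P+6\ge\max\{7,2P+3\}$, and Proposition A.1 gives (8). This proves Theorem 3.1 for $P\le3$, without (A3).

### A.5 The Degenerate Cases $P\ge4$

Here we use (A3). By Proposition 4.1, the only true feature is the constant, so $\tau=b+\zeta$. As above, we may assume that $N$ is large.

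*The cases $P=4,5$.* Lemma A.2 gives $\operatorname{Var}\xi_p\le Ch^{5-P}\le C$. By Lemma A.3, with probability at least $1-C\varepsilon_N$, we have $|\widehat v_p|_4\le C$ for all $p$ and $|\tau|_2\le Ch^2$. Then $|\widehat F_j|_2\le C$, so $\Gamma\le Ch^2$, and (8) follows.

*The cases $P\ge6$.* We show that $P_\mu<P'$, so that the assertion holds trivially. The entry of $\mathbf Q$ belonging to the feature $v_P^2$ is $|\widehat v_P|_2^2$. Hence $P_\mu\le\mathbb P[|\widehat v_P|_2^2\le1]$.

By Lemma A.2, each entry $Y$ of $\widehat v_P$ is Gaussian with variance at least $c/h$. Its density is at most $C\sqrt h$, so $\mathbb Ee^{-Y^2}\le e^{-2}$ for large $N$. Convexity of the exponential within each time slice, and independence between slices, give $\mathbb E\exp(-N|\widehat v_P|_2^2)\le e^{-2N}$. By Markov's inequality, $P_\mu\le e^{-N}<P'$.

This completes the proof of Theorem 3.1 for all $P$. □

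## B Proof of Proposition 4.2

*Proof.* Put $s^2=h^{a-2P-1}$. Since $0<a-2P-1<2$, we have $s\to0$ and $\lambda+h^2=o(s^2)$. By Lemma A.2, the entries of $\xi_P$ have variance between $cs^2$ and $Cs^2$. Independence of the time slices then gives

$$\mathbb E|\xi_P|_2^2\ge cs^2,\qquad\operatorname{Var}\big(|\xi_P|_2^2\big)\le Cs^4/N,\qquad\operatorname{Var}\langle\xi_P,v_P\rangle\le Cs^2/N .$$

By Chebyshev's inequality and Lemmas A.2 and A.3, the following bounds hold together with probability tending to one:

$$|\xi_P|_2^2\ge cs^2,\qquad|\langle\xi_P,v_P\rangle|\le h^2,\qquad|\xi_p|_4\le Csh^{P-p}\ \ (0\le p\le P),\qquad|\zeta|_4\le Ch^2 . \tag{9}$$

We work on this event. On it, $|\widehat F_j-F_j|_2\to0$ for every $j$.

*The assumptions.* The only true column, $\widehat v_P$, has nondegenerate Gaussian entries, so (A1) holds. At each time, every $v_p$ with $p\ge0$ is a combination of $\sin2x$ and $\cos2x$. For $M\ge4$, the harmonics of frequencies $2$, $4$ and $6$ sum to zero over the points $X_i$. Hence $v_P$ is orthogonal to the constant and to all quadratic features, and $|v_p|_2=2^{p-P}|v_P|_2$.

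It follows that $|\langle F_j,v_P\rangle|\le\frac12|v_P|_2^2$ for $j\notin\mathcal S$. Also, $|v_P|_2^2$ tends to $(1-e^{-2})/4$ for even $P$, and equals $1/2$ for odd $P$. Both values exceed $1/5$. For large $N$ we therefore have $\|\mathbf Q\|_\infty\le3/4$ and $|\widehat v_P|_2^2\ge1/5$.

*Failure of recovery.* Suppose that a minimizer is supported in $\mathcal S$, with coefficient $\theta$ and residual $\rho=\widehat u_t-\theta\widehat v_P$. Minimality in each coordinate gives $|\langle\widehat F_j,\rho\rangle|\le\lambda$ for all $j$. Applied to the column $\widehat v_P$, this gives $\theta=\theta^*+o(1)$.

Since $v_P+4v_{P-2}=0$, Lemma A.2 and (9) yield

$$\widehat v_P+4\widehat v_{P-2}=\xi_P+O(h^2),\qquad\rho=(\theta^*-\theta)v_P-\theta\xi_P+O(h^2),$$

with the errors measured in $|\cdot|_2$. Taking the inner product and using (9) again, we obtain

$$5\lambda\ge\big|\langle\widehat v_P+4\widehat v_{P-2},\rho\rangle\big|\ge|\theta|\,|\xi_P|_2^2-Ch^2\ge cs^2-Ch^2 .$$

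For large $N$, this contradicts $\lambda+h^2=o(s^2)$. □
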